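\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{problem}[theorem]{Problem}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prb}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\sh}{\mathrm{short}}
\newcommand{\lo}{\mathrm{long}}

\title{Batch Size, Not Basin Size, Determines the Sharpness Selected by Stochastic Gradient Descent in a Nonconvex Regression Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Stability analysis bounds the sharpness of the minimizers to which stochastic gradient descent (SGD) can converge. It does not say which stable minimizer is selected when minimizers are separated by barriers. We determine the selected sharpness for a family of nonconvex problems with exponentially many isolated minimizers per period: noiseless Gaussian regression with a Huber-type loss, in which each weight is a periodic, multi-well function of one parameter, and the covariance and its inverse have bounded absolute row sums. Suppose that the dimension $p$ is large, the constant step size $C$ is small, the batch size $k$ is of order $Cp$, and the flattest minimizer is stable by a margin. Then SGD converges almost surely, and with high probability the Hessian trace at its limit is
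\[
\min\{T_{\mathrm{GD}},\,2k/C\}+o(p),
\]
where $T_{\mathrm{GD}}$ is the trace reached by gradient descent from the same point. The widths and depths of the wells do not enter. They do govern the transient. When the sharp wells are much wider than the flat ones, we give a parameter range in which SGD first approaches the maximal sharpness in polynomial time and still ends at $2k/C$. We do not bound the total time to convergence.
\end{abstract}

\section{Introduction}

Small-batch stochastic gradient descent (SGD) tends to end at flatter minimizers than its large-batch counterpart \cite{keskar}. Patel \cite{patel} explained this by a \emph{deterministic mechanism}: a minimizer repels the iterates once the step size exceeds a threshold set by its local geometry and the batch size. He opposed this to the \emph{stochastic mechanism}, in which noise carries the iterates between basins and favors the large ones. His analysis covered quadratic problems. For nonconvex problems he gave experiments, including one on a landscape with $2^p$ minimizers, two of which were examined.

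The local part of this picture is now well developed. Mean-square thresholds are derived in \cite{wumae,mulayoff}, and the role of the Hessian trace is shown in \cite{paquette,wusu}. For batch size one, Chemnitz and Engel \cite{chemnitz} prove that the sign of a Lyapunov exponent decides whether a regular interpolating minimizer belongs to the support of the limit. Such results describe the possible limits, and so they give an inequality for the sharpness.

Approximate equalities are known when the iterates can slide along a valley. They have been proved for gradient descent in low-dimensional models \cite{ahn,zhu}. They also hold over finite horizons, under assumptions along the trajectory, for gradient descent \cite{damian} and SGD \cite{liao}.

When the minimizers are isolated, the iterates must cross barriers, and the two mechanisms compete. The large deviations theory of such crossings \cite{azizian} treats noise that does not vanish at the minimizers, and it ranks them by costs that depend on entire basins. Hopping between basins, followed by freezing, has been described through experiments and physical models \cite{feng,yang}. We know of no theorem that identifies the sharpness at which SGD stops in a landscape with many isolated minimizers.

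\subsection{Two Landscapes}

Suppose that each of $p$ coordinates moves in a profile with alternating flat and sharp wells. A minimizer is summarized by the fraction $q$ of its coordinates that lie in sharp wells. Local analysis gives a number $q^*$, depending on the step size and the batch size, such that the minimizers with $q<q^*$ are stable. Start SGD with $q>q^*$.

If the flat wells are the wider ones, noise lowers $q$, and one might expect the iterates to run past $q^*$ toward zero. If the sharp wells are the wider ones, noise raises $q$. Convergence then requires a rare fluctuation, and there is no evident reason for that fluctuation to land near $q^*$. These are high-dimensional versions of the two landscapes that open \cite{patel}. In our model, both lead to $q\approx q^*$.

\subsection{Main Contribution}

We study noiseless Gaussian regression with a Huber-type loss, where each weight is a periodic function of one parameter. The wells may have any nondegenerate shape. The features may be correlated, provided that their covariance and its inverse have bounded absolute row sums. We take the dimension $p$ large, the constant step size $C$ small, and the batch size $k$ of order $Cp$. This includes $k=1$ with $C$ of order $1/p$.

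Suppose that the flattest minimizer is stable by a margin, and that the initial point is not exponentially close to a minimizer or to a basin boundary. Theorem \ref{thm:main} shows that SGD converges almost surely and that, with high probability,
\[
\tr\nabla^2F(\theta_\infty^{\mathrm{SGD}})=\min\Big\{\tr\nabla^2F(\theta_\infty^{\mathrm{GD}}),\ \frac{2k}{C}\Big\}+o(p).
\]
Thus the selected sharpness grows linearly with the batch size until it meets the value for gradient descent. The statement concerns the discrete algorithm over an infinite horizon. The proof never computes transition rates between basins. It shows that, from any point above the threshold, jumping far past the threshold is exponentially less likely than crossing it at all.

Theorem \ref{thm:basin} shows what basin size does control. Consider two wells of very different widths, with the loss scale at the upper end of our range. After polynomially many steps, the sharpness is near the threshold if the flat well is wider, and near its maximum if the sharp well is wider.

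\subsection{Outline}

In \S\ref{sec:gd}, we state the problem and analyze gradient descent. In \S\ref{sec:sgd}, we prove the selection law for SGD with batch size $k$ (SGD-$k$). In \S\ref{sec:basin}, we study the effect of basin size. In \S\ref{sec:conclusion}, we conclude.

\section{Gradient Descent on a Multi-Well Problem}\label{sec:gd}

\begin{definition}[Link]
A \emph{link} is a periodic $C^3$ function $\rho:\mathbb R\to\mathbb R$ with $\rho\rho''<0$ at every critical point. The critical points are \emph{ridges}, and the open intervals between consecutive ridges are \emph{wells}. Each well contains exactly one zero $x^*$ of $\rho$. For $x$ in that well, set $\lambda(x)=\rho'(x^*)^2$.
\end{definition}

\begin{problem}[Multi-Well Regression]\label{prob}
Fix a finite set $\mathcal L$ of links, a constant $K_0\ge1$, and an even $C^1$ function $\ell$ with $\ell(0)=0$. Assume that $\ell'$ is concave, nondecreasing and at most $1$ on $[0,\infty)$, and that $\ell'(r)/r\to1$ as $r\to0$.

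Let $\rho_1,\dots,\rho_p\in\mathcal L$ and $m>0$. Let $\Sigma$ be a covariance matrix with unit diagonal such that the absolute row sums of $\Sigma$ and $\Sigma^{-1}$ are at most $K_0$. With $R(\theta)=(\rho_i(\theta_i))_{i\le p}$ and $z\sim N(0,\Sigma)$, define
\[
f(\theta)=m^2\,\ell\big(z\cdot R(\theta)/m\big),\qquad F(\theta)=\E f(\theta).
\]
The problem is to minimize $F$ using independent copies of $f$.
\end{problem}

This is regression with labels $z\cdot w^*$ and weights $w_i^*+\rho_i(\theta_i)$. The Huber, pseudo-Huber and $\log\cosh$ losses are allowed. So is $\Sigma_{ij}=r^{|i-j|}$, for any fixed $|r|<1$.

Write $|\cdot|$ for the Euclidean norm. Let $\zeta_1\sim N(0,1)$, and put
\[
D=\operatorname{diag}(\rho_i'(\theta_i)),\quad \sigma^2=R^\top\Sigma R,\quad \psi(r)=m\ell'(r/m),\quad \beta=\E[\zeta_1\psi(\sigma\zeta_1)]/\sigma .
\]
Then $F$ is an increasing function of $\sigma$, and $\nabla F=\beta D\Sigma R$.

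Call a product of wells a \emph{cell}. Each cell contains exactly one minimizer $\theta^*$, namely its zero of $R$. This point minimizes every $f$, so it is homogeneous in the sense of \cite{patel}. Its Hessian is $D\Sigma D$. For $\theta$ in the cell of $\theta^*$, define the \emph{sharpness}
\[
S(\theta)=\frac1p\tr\nabla^2F(\theta^*)=\frac1p\sum_{i=1}^p\lambda_i(\theta_i),
\]
and let $S_{\min}$ be its least value. A point is \emph{regular} if it lies in a cell and is not a minimizer. It is \emph{admissible} if its distance from all minimizers and cell boundaries is at least $e^{-p}$.

Fix an accuracy $\delta\in(0,1)$. Given a step size $C$ and a batch size $k$, let $t=2k/(Cp)$. Throughout, we assume
\begin{equation}\label{regime}
\delta\le t\le1/\delta,\qquad C\le\eps,\qquad 1\le m\le\eps\sqrt p,\qquad Cm^2\log p\le\eps p .
\end{equation}
For the unscaled loss, $m=1$, the last two conditions only ask that $p$ be large.

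The positive constants $c,K$, and those implicit in $O(\cdot)$ and $\asymp$, depend only on $\mathcal L,K_0,\ell,\delta$. They may change from line to line. Every statement below holds for all $\eps\le\eps_0(\mathcal L,K_0,\ell,\delta)$. By (\ref{regime}),
\[
p\ge\eps^{-2},\qquad C/k\asymp1/p,\qquad C\ge c/p,\qquad k\le K\eps p,\qquad v_*^2:=C^2m^2/k\le K\eps/\log p .
\]
Table \ref{tab} collects further notation. Since $\ell'(1)\min(r,m)\le\psi(r)\le\min(r,m)$ for $r\ge0$, we have
\begin{equation}\label{sizes}
\beta\asymp\mu/\sigma,\qquad d\asymp C\mu\sigma\ge c\bar\sigma^2/p,\qquad \kappa\le\min(1,Km/\sigma).
\end{equation}
Moreover, $\kappa$ depends only on $\ell$ and $\sigma/m$, and it tends to $1$ as $\sigma/m\to0$. Finally, $\sigma\asymp|R|\le K\sqrt p$ and $\|\Sigma R\|_\infty\le K$.

\begin{table}[h]
\centering
\caption{Summary of notation}\label{tab}
\begin{tabular}{@{}ll@{}}\toprule
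Notation & Value\\\midrule
$t$ & $2k/(Cp)$, the threshold for $S$\\
$\mu,\ \bar\sigma$ & $\min(\sigma,m)$, $\min(\sigma,1)$\\
$d$ & $C\beta\sigma^2=C\,\E[\sigma\zeta_1\psi(\sigma\zeta_1)]$\\
$\kappa$ & $\E[\psi(\sigma\zeta_1)^2]\big/\E[\sigma\zeta_1\psi(\sigma\zeta_1)]$\\
$\bar\lambda$ & the largest value of $\lambda$ over the links in $\mathcal L$\\
$\delta_1,\ \delta_2$ & $\delta/4$, $\delta_1/(2\bar\lambda+2)$\\\bottomrule
\end{tabular}
\end{table}

The choice of $\delta_2$ ensures that moving $2\delta_2p$ coordinates to other wells changes $S$ by at most $\delta_1$.

Within a cell, we use the known correspondence between reparametrization and mirror descent \cite{amid,even}. For $x$ in a well with zero $x^*$, the mirror coordinate and the Bregman divergence are
\[
y(x)=\int_{x^*}^x\frac{du}{\rho'(u)},\qquad U(x)=\int_{x^*}^x\frac{\rho(u)}{\rho'(u)}\,du .
\]

\begin{lemma}\label{lem:coord}
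Let $x$ lie in a well and let $x^+=x-h\rho'(x)$. Let $B$ be the set of $h$ for which $x^+$ is a ridge.
\begin{enumerate}
\item We have $|\rho|\asymp\min(|y|,1)$ and $U\asymp y\rho\asymp\min(y^2,|y|)$. Near a ridge $b$,
\[
y(x)=\rho''(b)^{-1}\log|x-b|+O(1).
\]
\item If $|h|\le c$, then $x^+$ is in the well of $x$, $y(x^+)=y(x)-h+O(h^2)$, and
\[
U(x^+)=U(x)-h\rho(x)+\tfrac12h^2\big(\lambda(x)+O(|\rho(x)|+|h|)\big).
\]
\item The points of $B$ are at distance at least $c$ from each other and from $0$. For $h\notin B$,
\[
|y(x^+)-y(x)|\le K\big(1+|h|+\log^+(1/\dist(h,B))\big).
\]
\end{enumerate}
\end{lemma}
\begin{proof}
For (1), note that $y$ and $\rho$ vanish together at $x^*$, that $dy/d\rho=\rho'^{-2}>0$, and that $dU=\rho\,dy$. Near $b$, we have $1/\rho'(u)=1/(\rho''(b)(u-b))+O(1)$, while $\rho(b)\ne0$.

For (2), boundedness of $\rho''$ gives $\rho'(u)/\rho'(x)\in[1/2,2]$ between $x$ and $x^+$. Apply Taylor's theorem, using
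\[
y''=O(\rho'^{-2}),\qquad U'''=O(|\rho'|^{-3}),\qquad \rho'^2U''=\rho'^2-\rho\rho''=\lambda+O(|\rho|).
\]

For (3), the points of $B$ are $h_b=(x-b)/\rho'(x)$, and $|\rho'(x)|\le K\min(1,|x-b|)$. This gives the first claim. Fix a small constant $r$. If $x$ and $x^+$ are both within $r$ of one ridge $b$, then $|h_b|\asymp1$ and $(x^+-b)/(x-b)=(h_b-h)/h_b$. The bound then follows from (1).

Otherwise, either $x$ is at distance at least $r/2$ from all ridges, or $|x^+-x|\ge r/2$. In both cases $|\rho'(x)|\ge c/(1+|h|)$. The distances of $x$ and $x^+$ from the ridges are at least $c|\rho'(x)|$ and $|\rho'(x)|\dist(h,B)$, respectively. Now (1) bounds $|y(x)|$ and $|y(x^+)|$ separately.
\end{proof}

From now on, $y=(y_i(\theta_i))_{i\le p}$ and $\Phi(\theta)=\sum_iU_i(\theta_i)$. By Lemma \ref{lem:coord},
\begin{equation}\label{phi}
c\sigma^2\le\Phi\le K\|y\|_1,\qquad\text{and}\qquad \sigma\le c\ \Longrightarrow\ \|y\|_\infty\le\tfrac12,\quad \Phi\asymp\sigma^2\asymp|\theta-\theta^*|^2 .
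\end{equation}

\begin{theorem}[Gradient Descent]\label{thm:gd}
In Problem \ref{prob}, under (\ref{regime}) with $\eps\le\eps_0$, gradient descent with step size $C$ converges from any regular point to the minimizer of the cell of that point.
\end{theorem}
\begin{proof}
The update is $\theta-Dh$ with $h=C\beta\Sigma R$. Here $\|h\|_\infty\le KC$, $h\cdot R=d$ and $|h|^2\le KCd$. By Lemma \ref{lem:coord}(2), the cell does not change, and $\Phi$ decreases by at least $d/2$. Hence $d\to0$, and $\sigma\to0$ by (\ref{sizes}).
\end{proof}

Thus $S(\theta_0)$ is the sharpness selected by gradient descent from $\theta_0$.

\section{A Selection Law for SGD-$k$}\label{sec:sgd}

We first describe one step of SGD-$k$ (\S\ref{sub:step}). We then analyze the iterates within a cell (\S\ref{sub:within}) and between cells (\S\ref{sub:between}). The selection law follows in \S\ref{sub:law}.

\subsection{A Single Step}\label{sub:step}

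\begin{definition}[SGD-$k$]
SGD-$k$ is the Markov chain $(\theta_N)$ whose step from $\theta$ is
\[
\theta^+=\theta-\frac Ck\sum_{j=1}^k\nabla f_j(\theta)=\theta-Dh,\qquad h=\frac Ck\sum_{j=1}^k\psi(z_j\cdot R)\,z_j,
\]
with fresh independent samples $z_j$. The step is \emph{short} if $\|h\|_\infty\le\eps^{1/4}$, and \emph{long} otherwise.
\end{definition}

A short step does not change the cell. In one-step statements, $\theta$ is a fixed regular point. A superscript $+$ means evaluation at $\theta^+$, and $B_i$ is the set $B$ of Lemma \ref{lem:coord} for coordinate $i$.

Let $\nu=\Sigma R/\sigma$ and $\zeta_j=z_j\cdot R/\sigma$. Then $\zeta\sim N(0,I_k)$, and the vectors $z_j-\zeta_j\nu$ are independent of $\zeta$. Therefore
\begin{equation}\label{rep}
h=a\nu+vY,\qquad a=\frac Ck\sum_j\psi(\sigma\zeta_j)\zeta_j,\qquad v=\frac Ck\Big(\sum_j\psi(\sigma\zeta_j)^2\Big)^{1/2},
\end{equation}
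where $Y\sim N(0,\Sigma-\nu\nu^\top)$ is independent of $\zeta$. Write $Y=\Sigma^{1/2}\xi$, with $\xi$ standard Gaussian on the hyperplane orthogonal to $\Sigma^{1/2}R$. The step is then a function of the standard Gaussian vector $X=(\zeta,\xi)$, whose dimension is $k+p-1\le2p$.

Note that $|\nu|\asymp1$, $\|\nu\|_\infty\le\min(1,K/\sigma)$ and $h\cdot R=a\sigma$. With $\chi=\max(1,|\zeta|^2/k)$, we have
\begin{equation}\label{av}
v\le\min\Big(v_*,\ \frac{K\sigma|\zeta|}p,\ C\mu\sqrt{\frac\chi k}\Big),\qquad 0\le a\le v|\zeta|\le C\mu\chi,\qquad |h|\le Kv|X| .
\end{equation}
Let $w=\E v^2=2\kappa d/(pt)$, so that $w\le KC\mu^2/p$. From (\ref{rep}) and (\ref{av}),
\begin{equation}\label{mom}
\E h=C\beta\Sigma R,\qquad |\E h_i^2-w|\le KC^2\mu^2\nu_i^2,\qquad \E|h|^4\le KC^2\mu^4,\qquad \E(h\cdot R)^2\le Kd^2 .
\end{equation}

\begin{lemma}\label{lem:tails}
The following hold.
\begin{enumerate}
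\item $\Prb(\|a\nu\|_\infty>\eps^{1/4}/2)+\Prb(|h|>\eps^{1/4}\sigma)\le e^{-\sqrt p}$.
\item $\Prb(\lo)\le p^{-100/\bar\sigma}\le\bar\sigma^2p^{-100}$.
\item Each $\log|h_i|$ has a density bounded by $2k+4$. In particular, $\theta^+$ is almost surely regular.
\item The variable $J=\|y^+-y\|_\infty$ satisfies $\E e^{cJ}\le Kp^2$.
\end{enumerate}
\end{lemma}
\begin{proof}
A chi-square variable with $n$ degrees of freedom exceeds $x\ge4n$ with probability at most $e^{-x/8}$. Since $\|a\nu\|_\infty\le KC\bar\sigma\chi$, the first event in (1) has probability at most $\exp(-c\eps^{1/4}p/\bar\sigma)$. The second event requires $|\zeta||X|\ge c\eps^{1/4}p$. Hence it requires $|X|^2\ge8p$ or $|\zeta|^2\ge c\sqrt\eps\,p\ge4k$. As $\eps\ge p^{-1/2}$, this proves (1).

For (2), it remains to bound $\Prb(|vY_i|>\eps^{1/4}/2)$ and sum over $i$. If $\sigma\ge1$, the bound $v\le v_*$ gives $2p^{-c/\sqrt\eps}$. If $\sigma<1$, the event requires $|\zeta|^2+Y_i^2\ge c\eps^{1/4}p/\sigma$. This has probability at most $\exp(-c\eps^{1/4}p/\sigma)$.

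For (3), write $\zeta=e^u\omega$ with $|\omega|=1$, and $Y_i=(1-\nu_i^2)^{1/2}Z$ with $Z\sim N(0,1)$ independent of $\zeta$. With $q=vZ/a$, we have
\[
h_i=a\big(\nu_i+(1-\nu_i^2)^{1/2}q\big),
\]
and the second factor is almost surely nonzero. Concavity and monotonicity of $\psi$ give $\partial_u\log a\in[1,2]$ and $\partial_u\log v\in[0,1]$ almost everywhere. Given $\omega$, the pair $(u,q)$ has density
\[
\pi(u,q)\propto\frac av\exp\Big(ku-\frac{e^{2u}}2-\frac{q^2a^2}{2v^2}\Big),
\qquad\text{so}\qquad |\partial_u\log\pi|\le k+|\zeta|^2+2+2Z^2 .
\]
For fixed $q$, the map $u\mapsto\log|h_i|$ has derivative at least $1$. The density of $\log|h_i|$ is therefore at most
\[
\int\sup_u\pi\,dq\le\iint|\partial_u\pi|\,du\,dq\le2k+4 .
\]

For (4), note that $|h_i|\le KC\chi+|Y_i|$, so $\E e^{c|h_i|}\le K$. Let $s>0$ be small. There are at most $Ks^{-1/2}$ points of $B_i$ of modulus at most $s^{-1/2}+1$. By (3), $h_i$ falls within $s$ of any one of them with probability at most $Kks$. Also, $\Prb(|h_i|>s^{-1/2})\le K\sqrt s$. Thus $\Prb(\dist(h_i,B_i)\le s)\le Kk\sqrt s$. Lemma \ref{lem:coord}(3) and the Cauchy--Schwarz inequality now give $\E\exp(c|y_i^+-y_i|)\le Kp$. Sum over $i$.
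\end{proof}

The vector $Y$ is confined to a hyperplane. Discarding a few coordinates removes this degeneracy.

\begin{lemma}\label{lem:nondeg}
Let $I$ consist of all indices except the $\lceil\delta_2p\rceil$ with the largest $|R_i|$. Then the eigenvalues of $\operatorname{Cov}(Y_I)$ lie in $[c,K]$. Moreover, there is an event $G$, determined by $\zeta$ and of probability at least $1/6$, on which
\[
\|a\nu\|_\infty\le KC,\qquad v\ge\tfrac12\ell'(1)\,C\mu/\sqrt k .
\]
\end{lemma}
\begin{proof}
The upper bound on the eigenvalues is clear. For $x$ supported on $I$,
\[
\operatorname{Var}(x\cdot Y)=\min_{s\in\mathbb R}(x-sR)^\top\Sigma(x-sR)\ge c|x|^2\big(1-|R_I|^2/|R|^2\big)\ge c\delta_2|x|^2 .
\]
Let $G$ be the event that $|\zeta|^2\le6k$ and $k^{-1}\sum_j\min(\zeta_j^2,1)\ge1/4$. This average is at most $1$ and has mean at least $1/2$. Markov's inequality therefore gives $\Prb(G)\ge1/3-1/6$. The bounds on $G$ follow from (\ref{av}) and from $|\psi(\sigma\zeta_j)|\ge\ell'(1)\mu\min(|\zeta_j|,1)$.
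\end{proof}

\subsection{SGD-$k$ Within a Cell}\label{sub:within}

The threshold $t$ appears in the drift of $\Phi$. The next formula holds throughout the cell, and not only near its minimizer. This is where the bounded derivative of the loss is essential. A bounded derivative plays a related role for gradient descent in \cite{ahn}.

\begin{lemma}\label{lem:drift}
We have
\[
\E[\Phi^+-\Phi;\sh]=d\Big(\frac{\kappa S}t-1+O(\eps^{1/4})\Big),\qquad \E[(\Phi^+-\Phi)^2;\sh]\le Kd^2 .
\]
\end{lemma}
\begin{proof}
On a short step, Lemma \ref{lem:coord}(2) gives
\[
\Phi^+-\Phi=-h\cdot R+\tfrac12\sum_i\lambda_ih_i^2+O\Big(\sum_i|R_i|h_i^2+\eps^{1/4}|h|^2\Big).
\]
The second claim now follows from (\ref{mom}). Also by (\ref{mom}), the first two terms have unrestricted expectation
\[
-d+\tfrac12pwS+O(Cd)=d\big(\kappa S/t-1+O(\eps)\big).
\]
Removing the long steps changes this by at most $Kd\,\Prb(\lo)^{1/2}\le Kdp^{-50}$. Finally, $\E|h|^2\le Kd$, and
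\[
\E\sum_i|R_i|h_i^2\le Kw\sqrt p\,\sigma+KC^2\mu^2\le Kd\,(m/\sqrt p+C)\le K\eps d. \qedhere
\]
\end{proof}

\begin{lemma}[Capture]\label{lem:capture}
Start from a regular point with $S\le t-\delta_1$ and $\Phi\le p^{15}$. With probability at least $1-p^{-4}$, the iterates stay in the initial cell and converge to its minimizer.
\end{lemma}
\begin{proof}
Since $\kappa\le1$, Lemma \ref{lem:drift} gives $\E[\Phi^+;\sh]\le\Phi-cd$ throughout the cell. Let $N_1\ge1$ be the index of the first iterate produced by a long step. Summing gives $\E\sum_{N<N_1}d(\theta_N)\le Kp^{15}$.

By (\ref{sizes}) and Lemma \ref{lem:tails}(2), $\Prb(\lo)\le Kp^{-99}d$ at every point. Hence $\Prb(N_1<\infty)\le Kp^{-84}$. On $\{N_1=\infty\}$, the sum of $d(\theta_N)$ is almost surely finite, so $\sigma(\theta_N)\to0$.
\end{proof}

For divergence we use a negative power of a Lyapunov function. This is a classical device, and a version of it is used for SGD in \cite{chemnitz}. Choose $\gamma\in(0,1]$, depending only on $\ell$ and $\delta$, so that
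\[
\kappa\,(1+\delta\delta_1)\ge1+\delta\delta_1/2\qquad\text{whenever }\sigma\le\gamma m .
\]

\begin{lemma}[Repulsion]\label{lem:repel}
Let $\mathcal U$ be the set of regular points with $S\ge t+\delta_1$, $\sigma\le\gamma m$ and $\Phi\le p^{15}$. On $\mathcal U$,
\begin{equation}\label{neg}
\E[(\Phi^+)^{-1/8};\sh]\le(1-cp^{-16})\,\Phi^{-1/8}.
\end{equation}
Hence, from $\theta\in\mathcal U$, the probability that the first $n$ steps are short and remain in $\mathcal U$ is at most
\[
\big(p^{15}/\Phi(\theta)\big)^{1/8}\exp(-cnp^{-16}).
\]
From any regular point, SGD-$k$ almost surely does not converge to a minimizer with $S\ge t+\delta_1$.
\end{lemma}
\begin{proof}
Let $\Delta=\Phi^+/\Phi-1$. By (\ref{sizes}) and (\ref{phi}), $cp^{-16}\le d/\Phi\le KC$. Lemma \ref{lem:drift} and the choice of $\gamma$ give
\[
\E[1-\Delta/8+\Delta^2;\sh]\le1-c\,d/\Phi+K(d/\Phi)^2\le1-cp^{-16}.
\]
The integrand is positive, and it dominates $(1+\Delta)^{-1/8}$ when $\Delta\ge-1/2$. On a short step, $|\Phi^+-\Phi|\le K(\sigma|h|+|h|^2)$. So $\Delta<-1/2$ forces $|h|>\eps^{1/4}\sigma$, which has probability at most $e^{-\sqrt p}$. By the Cauchy--Schwarz inequality, (\ref{neg}) will follow from
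\begin{equation}\label{negmom}
\E[(1+\Delta)^{-1/4};\sh]\le Kp^{3/2}.
\end{equation}

Pick $i$ with $U_i\ge\Phi/p$, and let $s\le c/p$. If $1+\Delta\le s$, then $U_i^+\le spU_i$. On a short step, this is impossible when $|y_i|\ge1$. When $|y_i|<1$, it implies $|\theta_i^+-\theta_i^*|\le K\sqrt{sp}\,|\theta_i-\theta_i^*|$. This confines $\log|h_i|$ to an interval of length $K\sqrt{sp}$. By Lemma \ref{lem:tails}(3),
\[
\Prb(1+\Delta\le s,\ \sh)\le Kp^{3/2}\sqrt s .
\]
The same bound is trivial for $s>c/p$. Integrating it gives (\ref{negmom}).

Iterating (\ref{neg}) and using $\Phi\le p^{15}$ proves the second claim. For the last claim, an orbit that converges to such a minimizer eventually remains in $\mathcal U$. Its steps are eventually short, because $Dh\to0$ and $D$ is invertible at the limit. By the second claim and the Markov property, this has probability zero.
\end{proof}

\subsection{SGD-$k$ Between Cells}\label{sub:between}

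The iterates may wander for a very long time before they reach a stable cell, so an event cannot be neglected merely because it is rare. We instead compare each unwanted event with the event of reaching a stable cell. The next lemma is the central comparison.

\begin{lemma}[No Overshoot]\label{lem:overshoot}
For every regular $\theta$ and every $x<S(\theta)$,
\[
\Prb(S^+\le x-3\delta_1)\le2e^{-cp}\,\Prb(S^+\le x).
\]
\end{lemma}
\begin{proof}
Take $I$ from Lemma \ref{lem:nondeg}. Let $S_I$ be the sharpness obtained by updating only the coordinates in $I$, so that $|S_I-S^+|\le\delta_1$. Regard
\[
\cA=\{S_I\le x-2\delta_1\},\qquad \cA'=\{S_I\le x-\delta_1\}
\]
as sets of values of $X$. It suffices to show that $\Prb(\cA)\le2e^{-cp}\Prb(\cA')$.

On $\cA$, at least $cp$ coordinates change wells, so $|h|\ge c\sqrt p$. By (\ref{av}),
\begin{equation}\label{far}
|X|^2\ge cp/v_*^2\ge cp/\eps\qquad\text{on }\cA .
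\end{equation}
Put $r(X)=v\sqrt p/|X|$, and let $\alpha>0$ be a small constant. Call $i\in I$ \emph{marginal} if $\dist(h_i,B_i)\le\alpha r(X)$. Let $\cA_1$ be the part of $\cA$ with at least $\delta_2p$ marginal indices, and let $\cA_2=\cA\setminus\cA_1$.

\emph{Step 1: $\Prb(\cA_1)\le\Prb(\cA)/2$.} Write $\xi=\xi^{(1)}+\xi^{(2)}$, where $\xi^{(2)}$ is the orthogonal projection of $\xi$ onto the kernel of $\xi\mapsto Y_I$. Condition on $\zeta$ and $\xi^{(2)}$. By Lemma \ref{lem:nondeg}, the map $\xi^{(1)}\mapsto h_I$ is an affine bijection that scales distances by factors between $cv$ and $Kv$. The conditional density of $h_I$ is proportional to $e^{-|X|^2/2}$.

Consider an integer $j$ for which the shell $\{2^j\le|X|<2^{j+1}\}$ meets $\cA$. Let $r_j=v\sqrt p\,2^{-j}$. By (\ref{far}), $r_j\le v_*$, which is smaller than the gaps of $B_i$. For each $i\in I$, partition the $h_i$-axis into intervals of length between $r_j$ and $2r_j$ whose endpoints include $B_i$. The function $S_I$ is constant on the interior of each product box.

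Across one box, $X$ moves by at most $Kp2^{-j}$, which is less than $2^{j-1}$ by (\ref{far}). A box that meets the shell therefore lies in $\{2^{j-1}\le|X|<2^{j+2}\}$. On such a box, the density varies by a factor of at most $e^{Kp}$, with $K$ independent of $\alpha$.

On the shell, $r(X)\le r_j$. Thus a marginal coordinate lies within $\alpha r_j$ of an endpoint of its interval. The points of a box with at least $\delta_2p$ such coordinates fill a fraction at most $2^p(2\alpha)^{\delta_2p}$ of its volume. Their conditional probability in the box is at most $e^{Kp}2^p(2\alpha)^{\delta_2p}$. Fix $\alpha$ so that this is at most $1/6$.

Now sum over the boxes in $\cA$ that meet the shell, and then over $j$. Each point is counted for at most three values of $j$. Averaging over $\zeta$ and $\xi^{(2)}$ completes Step 1.

\emph{Step 2: $\Prb(\cA_2)\le e^{-cp}\Prb(\cA')$.} Let $\alpha'\in(0,1)$ be another small constant. For $X\in\cA_2$, define $\tilde X=(1-s)X$, with $s\in(0,1)$, by
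\[
|\tilde X|^2=|X|^2-\alpha'p .
\]
Then $s\le\alpha'p/|X|^2$. Concavity gives $|\psi((1-s)u)-\psi(u)|\le s|\psi(u)|$ for all $u$. Hence $|\tilde a-a|\le2sa$ and $|\tilde v-v|\le sv$, and so
\[
|\tilde h-h|\le Ksv|X|\le K\alpha'\sqrt p\;r(X).
\]
At most $K(\alpha'/\alpha)^2p$ coordinates of $h$ move by more than $\alpha r(X)$. Fix $\alpha'$ so that this number is at most $\delta_2p$. A coordinate in $I$ can land in different wells under $X$ and $\tilde X$ only if it is one of these or is marginal. There are at most $2\delta_2p$ such coordinates, so $\tilde X\in\cA'$.

The map $X\mapsto\tilde X$ preserves the direction of $X$ and translates $|X|^2$ by $-\alpha'p$. The direction and $|X|^2$ are independent. On $[4p,\infty)$, the logarithm of the density of $|X|^2$ has slope at most $-1/4$. By (\ref{far}), $\Prb(\cA')\ge e^{\alpha'p/4}\Prb(\cA_2)$.
\end{proof}

To apply Lemma \ref{lem:capture} upon arrival in a stable cell, we also need $\Phi\le p^{15}$ at that time. Thus we must keep the iterates away from the ridges. Let $\cK$ be the set of regular points with $\|y\|_1\le p$. We use an exponential drift argument in the style of \cite{hajek}.

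\begin{lemma}\label{lem:ridge}
From any regular point, the iterates almost surely visit $\cK$ infinitely often. From a point that is admissible or in $\cK$, the probability that $\Phi$ exceeds $p^{15}$ before the next visit to $\cK$ is at most $\exp(-p^9)$.
\end{lemma}
\begin{proof}
Let $\Lambda=(y^\top\Sigma^{-1}y)^{1/2}$, and suppose that $\|y\|_1>p$. Since $\min(y_i^2,|y_i|)\ge|y_i|-1/4$, we have $y\cdot R\ge c\|y\|_1$. By (\ref{sizes}), (\ref{mom}) and $\mu\sigma\le K\eps p$,
\[
\max_i\E h_i^2\le K\eps\,C\beta,\qquad C\beta\ge cp^{-3/2}.
\]
On a short step, $y_i^+=y_i-h_i+O(h_i^2)$. On any step, $|(\Lambda^+)^2-\Lambda^2|\le K\|y\|_1(1+J^2)$. Use $\|\Sigma^{-1}y\|_1\le K_0\|y\|_1$ and $\Sigma^{-1}\E h=C\beta R$, and bound the contribution of long steps by the Cauchy--Schwarz inequality and Lemma \ref{lem:tails}. This gives
\[
\E[(\Lambda^+)^2-\Lambda^2]\le C\beta\big(-2y\cdot R+K\eps\|y\|_1+K\eps p\big)+Kp^{-48}\|y\|_1\le-cp^{-3/2}\|y\|_1 .
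\]
By concavity of the square root, $\E[\Lambda^+-\Lambda]\le-cp^{-3/2}$.

Let $W=\exp(\Lambda/p^5)$. Since $|\Lambda^+-\Lambda|\le K\sqrt p\,J$, Lemma \ref{lem:tails}(4) and a second-order expansion give
\[
\E W^+\le(1-cp^{-13/2}+Kp^{-7})W\le(1-p^{-7})W\qquad\text{outside }\cK .
\]
As $W\ge1$, the first claim follows.

At a point that is admissible or in $\cK$, we have $\|y\|_\infty\le Kp$. Hence $\Phi\le Kp^2$ and $\E W^+\le4$. On the other hand, $\Phi>p^{15}$ implies $W\ge\exp(cp^{19/2})$. The maximal inequality for nonnegative supermartingales proves the second claim.
\end{proof}

Define
\[
\tau=\inf\{N\ge0:S(\theta_N)\le t-\delta_1\},\qquad g(\theta)=\Prb(\tau\le2\mid\theta_0=\theta).
\]
A very crude lower bound on $g$ is sufficient.

\begin{lemma}\label{lem:reach}
If $t\ge S_{\min}+\delta$, then $g\ge\exp(-p^8-1/\sigma)$ on $\cK$.
\end{lemma}
\begin{proof}
In $\cK$, all but $\delta_2p$ coordinates satisfy $|y_i|\le1/\delta_2$, and hence $|\rho_i'(\theta_i)|\ge c$. Let $I'$ be the set of such coordinates in $I$. For $i\in I'$, there is an interval of length $c$ in $[-K,K]$ such that any $h_i$ in it sends $\theta_i$ to a flattest well of $\rho_i$. If this occurs for all $i\in I'$, then $S^+\le S_{\min}+2\delta_1\le t-\delta_1$.

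On the event $G$ of Lemma \ref{lem:nondeg}, we have $c\bar\sigma^2/p^2\le v^2\le1$. There, the conditional density of $h_{I'}$ on $[-K,K]^{I'}$ is at least $c^p\exp(-Kp/v^2)$. Therefore
\begin{equation}\label{onestep}
\Prb(S^+\le t-\delta_1)\ge\exp(-Kp^3/\bar\sigma^2).
\end{equation}
This proves the lemma when $\sigma\ge p^{-2}$.

Suppose that $\sigma<p^{-2}$. Consider the event
\[
\frac1\sigma\le\zeta_1^2\le\frac3{2\sigma},\qquad \sum_{j\ge2}\zeta_j^2\le\frac1{2\sigma},\qquad |Y|\le K\sqrt p .
\]
It has probability at least $e^{-1/\sigma}$. On it, $\sigma|\zeta|\le1\le m$, so $a\asymp\sigma|\zeta|^2/p\asymp1/p$, while $|vY|\le Kp^{-3/2}$. Thus $|\theta^+-\theta^*|\asymp1/p$. It follows that $\theta^+\in\cK$ and $\sigma^+\asymp1/p$. Now apply (\ref{onestep}) at $\theta^+$.
\end{proof}

\subsection{The Selected Sharpness}\label{sub:law}

\begin{theorem}[Selection Law]\label{thm:main}
Fix $\mathcal L,K_0,\ell$ as in Problem \ref{prob}, and fix $\delta\in(0,1)$. There is an $\eps_0>0$ such that the following holds whenever (\ref{regime}) holds with $\eps\le\eps_0$. Run SGD-$k$ from an admissible point $\theta_0$, and let $t=2k/(Cp)$.
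\begin{enumerate}
\item If $t\ge S_{\min}+\delta$, then the iterates converge almost surely to a minimizer $\theta_\infty$, and
\[
\Prb\Big(\big|S(\theta_\infty)-\min\{S(\theta_0),t\}\big|\le\delta\Big)\ge1-p^{-3}.
\]
If also $S(\theta_0)\le t-\delta$, then $\theta_\infty$ is the limit of gradient descent with probability at least $1-p^{-3}$.
\item If $t\le S_{\min}-\delta$, then the iterates almost surely do not converge to a minimizer.
\end{enumerate}
\end{theorem}
\begin{proof}
Part (2) follows from Lemma \ref{lem:repel}. For part (1), we allow $\theta_0$ to be either admissible or in $\cK$. In both cases $\Phi(\theta_0)\le Kp^2$.

If $S(\theta_0)\le t-\delta_1$, the probability bounds follow from Lemma \ref{lem:capture} and Theorem \ref{thm:gd}. Suppose, then, that $S(\theta_0)>t-\delta_1$. By the Markov property,
\begin{equation}\label{budget}
\E\sum_{N<\tau}g(\theta_N)=\sum_{N\ge0}\Prb(N<\tau\le N+2)\le2 .
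\end{equation}
This inequality takes the place of a bound on the running time.

\emph{The iterates avoid the ridges until time $\tau$.} For $\theta\in\cK$, let $b(\theta)$ be the probability that $\Phi$ exceeds $p^{15}$ before the next visit to $\cK$. If $\sigma>p^{-8}$, Lemmas \ref{lem:ridge} and \ref{lem:reach} give $b\le\exp(-p^9+2p^8)\,g\le p^{-4}g$. If $\sigma\le p^{-8}$, a short step stays in $\cK$ by (\ref{phi}). In that case,
\begin{equation}\label{quiet}
b\le\Prb(\lo)\le p^{-100/\sigma}\le p^{-4}e^{-2/\sigma}\le p^{-4}g .
\end{equation}
Sum over the visits to $\cK$ before $\tau$, use (\ref{budget}), and add the initial excursion. This gives
\begin{equation}\label{phibound}
\Prb\big(\Phi(\theta_N)>p^{15}\text{ for some finite }N\le\tau\big)\le3p^{-4}.
\end{equation}

\emph{The case $\tau<\infty$.} Apply Lemma \ref{lem:overshoot} with $x=t-\delta_1$ at each time before $\tau$. Then
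\[
\Prb\big(\tau<\infty,\ S(\theta_\tau)\le t-\delta\big)\le2e^{-cp}\sum_{N\ge0}\Prb(\tau=N+1)\le2e^{-cp}.
\]
By (\ref{phibound}), we may apply Lemma \ref{lem:capture} at time $\tau$. Hence, outside an event of probability at most $p^{-3}$, if $\tau<\infty$ then the iterates remain in the cell of $\theta_\tau$ and converge. The sharpness of that cell lies in $(t-\delta,t-\delta_1]$.

\emph{The case $\tau=\infty$.} Here $\sum_Ng(\theta_N)<\infty$ almost surely. By Lemmas \ref{lem:ridge} and \ref{lem:reach}, there are infinitely many visits to $\cK$, and $\sigma\to0$ along them. By (\ref{quiet}) and the conditional Borel--Cantelli lemma, only finitely many of these visits are followed by a long step.

So, eventually, every visit is followed at once by another visit in the same cell. The iterates therefore converge to a minimizer. Its sharpness exceeds $t-\delta_1$, and it is less than $t+\delta_1$ by Lemma \ref{lem:repel}.

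Together, the two cases show that, with probability at least $1-p^{-3}$, the iterates converge and
\begin{equation}\label{band}
t-\delta<\inf_NS(\theta_N)\le S(\theta_\infty)<t+\delta_1 .
\end{equation}
Since $\min\{S(\theta_0),t\}\in(t-\delta_1,t]$, the probability bound follows.

Finally, we have shown that convergence to a minimizer has probability at least $1/2$ from every point of $\cK$. As $\cK$ is visited infinitely often, L\'evy's zero--one law shows that convergence is almost sure.
\end{proof}

The selected sharpness depends on the links only through their slopes at their zeros. Well widths, barrier heights and feature correlations affect only how small $\eps_0$ must be. In particular, in the range of part (1), the selected sharpness is nondecreasing in $k$ up to the error of the theorem. This is the behavior predicted in \cite{patel}.

The theorem also locates the threshold between the two bounds of \cite{patel}. For Gaussian features and Hessian $H$, the step size thresholds given there for convergence and divergence are, to leading order in our regime,
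\[
\frac{2k\lambda_{\min}(H)}{\tr H^2}\qquad\text{and}\qquad\frac{2k\lambda_{\max}(H)}{\tr H^2}.
\]
They bracket $2k/\tr H$, the high-dimensional mean-square threshold \cite{paquette}. Theorem \ref{thm:main} says that, from a sharp initialization, SGD-$k$ selects a minimizer at which this threshold is nearly attained.

\section{The Role of Basin Size}\label{sec:basin}

We now return to the two landscapes of the introduction. Let all coordinates share one link, with two wells per period and curvatures $\lambda_{\mathrm f}<\lambda_{\mathrm s}$. The least value of $|h|$ that takes $x$ out of its well is
\[
\eta(x)=\dist(x,\text{ridges})/|\rho'(x)| .
\]
Say that one type of well is \emph{$\Gamma$-wider} than the other if $\eta\ge\Gamma\eta_*$ throughout it, where $\eta_*$ is the value of $\eta$ at the zero of the other type.

For any $\Gamma$, $\lambda_{\mathrm f}$ and $\lambda_{\mathrm s}$, either type can be $\Gamma$-wider. Indeed, keep one well fixed and shrink the other, preserving the slope at its zero and the shape of the link very near its ridges. Then $\eta_*\to0$, while $\eta$ remains bounded below on the fixed well.

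\begin{theorem}[The Transient]\label{thm:basin}
There is a $\Gamma$, depending only on $\ell$ and $\delta$, with the following property. In Problem \ref{prob}, let all coordinates share a two-well link for which one type of well is $\Gamma$-wider. Assume (\ref{regime}) with $\eps$ sufficiently small, and assume that $Cm^2\log p\ge\eps p/2$. Let $\theta_0$ be admissible, with
\[
\lambda_{\mathrm f}+\delta\le t\le S(\theta_0)-\delta .
\]
Then there is a deterministic time $N_*\le p^{K/\eps}$ such that, with probability at least $1-1/p$,
\begin{enumerate}
\item $|S(\theta_{N_*})-t|\le\delta$ if the flat wells are wider;
\item $S(\theta_{N_*})\ge\lambda_{\mathrm s}-\delta$ if the sharp wells are wider.
\end{enumerate}
\end{theorem}
\begin{proof}
Set
\[
L=\eta_*^2/v_*^2,\qquad \Gamma_0=\big(12/(\gamma\ell'(1))\big)^2,\qquad \Gamma^2=8(\Gamma_0+2),\qquad N_*=\lceil e^{(\Gamma_0+1)L}\rceil .
\]
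The hypotheses give $L\asymp\eps^{-1}\log p$ and $\log p\ge\eps^{-2}/2$. Hence $N_*\le p^{K/\eps}\le\exp(K\log^{3/2}p)$.

The \emph{goal} is $S\le t+\delta$ in case (1), and $S\ge\lambda_{\mathrm s}-\delta$ in case (2). Let $T$ be the first time at which the goal is met or one of the following occurs:
\begin{itemize}
\item[(a)] a coordinate leaves a wide well;
\item[(b)] a step has $|h|>\eps^{1/4}\sigma$, or a long step starts from a point with $\sigma\le1/p$;
\item[(c)] $\Phi$ leaves $[e^{-3p},p^{15}]$.
\end{itemize}
Before $T$, we have $S\ge t+\delta$, and at least $cp$ coordinates lie in narrow wells. Also, each step changes $\sigma$ by a factor between $1/2$ and $2$.

\emph{The events (a)--(c) are unlikely by time $N_*$.} By (\ref{rep}) and Lemma \ref{lem:tails}(1), the probability of (a) is at most
\[
N_*\big(e^{-\sqrt p}+2pe^{-\Gamma^2L/8}\big)\le p^{-2}.
\]
The probability of (b) is at most $p^{-2}$ by Lemma \ref{lem:tails}. The probability that $T$ is caused by $\Phi>p^{15}$ is bounded by (\ref{phibound}).

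Next, $\Phi<e^{-3p}$ can occur only during a sojourn in $\{\sigma\le1/p\}$. In the absence of (b), each such sojourn begins with $\Phi\ge ce^{-2p}$ and consists of short steps. By (\ref{neg}) and the maximal inequality, a sojourn begun before $T$ reaches $\Phi<e^{-3p}$ in this way with probability at most $Ke^{-p/8}$. There are at most $N_*$ sojourns.

\emph{The time $T$ is at most $N_*$ with high probability.} By (\ref{sizes}), we can choose a constant $M\ge1$ such that $\kappa S/t\le1/4$ when $\sigma\ge Mm$. Let
\[
\mathcal W=\{\gamma m/2\le\sigma\le Mm\}.
\]
From any time before $T$, with conditional probability at least $1/2$, the next $p^{20}$ steps reach $\mathcal W$ or the time $T$. Indeed, these steps are all short except with probability $p^{-80}$, and before $T$ they cannot jump over $\mathcal W$. Above $\mathcal W$, Lemma \ref{lem:drift} gives $\E[\Phi^+;\sh]\le\Phi-c/p$. So the probability of remaining there is at most $Kp^{-4}$. Below $\mathcal W$, Lemma \ref{lem:repel} bounds the probability of remaining by $(p^{15}e^{3p})^{1/8}e^{-cp^4}$.

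At a point of $\mathcal W$, all but $Km^2\le K\eps^2p$ coordinates lie in a fixed small neighborhood of a zero and have $\nu_i^2\le1/2$. Before $T$, one of these coordinates, say $i$, is in a narrow well. There is an interval of length $c$ in $[-2\eta_*,2\eta_*]$ such that any $h_i$ in it carries $\theta_i$ to a wide well. On the event $G$, we have
\[
|a\nu_i|\le\eta_*,\qquad \gamma\ell'(1)v_*/4\le v\le1 .
\]
Given $\zeta$, the variance of $h_i$ lies between $v^2/2$ and $v^2$. So, on $G$, this move has conditional probability at least $c\exp(-9\eta_*^2/v^2)\ge ce^{-\Gamma_0L}$.

At most $p$ such moves can occur before $T$. Splitting time into blocks of $p^{20}+1$ steps gives $\E T\le Kp^{21}e^{\Gamma_0L}$. Hence $\Prb(T>N_*)\le Kp^{21}e^{-L}\le p^{-2}$.

We conclude that, outside an event of probability $Kp^{-2}$, the goal is met by time $N_*$ and (a) does not occur up to that time. On this event, $S$ is monotone up to $N_*$, so the goal still holds at $N_*$. The lower bound in case (1) follows from (\ref{band}).
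\end{proof}

For fixed $\eps$ and large $p$, the choice $C=\eps$, $m^2=p/\log p$ satisfies the conditions on $C$ and $m$, and $N_*$ is then polynomial in $p$. In case (2), basin size drives the iterates to nearly the sharpest cells. Theorem \ref{thm:main} applies to the same run, and it shows that the limit nevertheless has sharpness close to $t$.

\section{Conclusion}\label{sec:conclusion}

For the multi-well regression problem, the stochastic and deterministic mechanisms govern different things. Basin size can decide the direction in which SGD moves among unstable minimizers. The local threshold decides the sharpness at which it stops, which is approximately the smaller of $2k/C$ and the Hessian trace reached by gradient descent. Thus the stability bound is attained even though the minimizers are isolated.

Our proofs use exact interpolation, Gaussian features, a coordinatewise parametrization, a small step size and a loss with bounded derivative. They give no useful bound on the total time to convergence, which we expect to be very long when the sharp wells are wider. For the squared loss, Lemma \ref{lem:drift} no longer holds throughout a cell, because curvature away from the minimizer contributes at leading order. Determining the selected sharpness in that case remains open.

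\end{document}
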